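\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\def\g{\boldsymbol}
\def\pr{{\rm Pr}}
\def\E{{\rm E}}
\def\R{\mathbb R}
\def\F{\mathcal F}
\def\RR{\mathcal R}
\def\D{\mathcal D}
\def\w{\overset{w}{\Rightarrow}}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\LARGE \textbf{Graphical Families of Homogeneous Densities\\[2pt] Are Hüsler--Reiss or Dense}\\}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\small
\setlength{\leftskip}{1cm}
\setlength{\rightskip}{1cm}

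Graphical models for extremes are assembled by gluing exponent measures along common marginals. We call a family of exponent measures graphical if it is closed under marginalization and under gluing along separators of any size. The Hüsler--Reiss family is an example, and we ask whether there are others.

Suppose that a graphical family has a bivariate member whose part on the open quadrant is non-zero and absolutely continuous. We prove that either all its members are Hüsler--Reiss, degenerate cases and independent blocks included, or it is weakly dense among all exponent measures in every dimension. In the second case it approximates every exponent measure with a density in total variation. Thus any one density that is not Hüsler--Reiss generates approximations of all multivariate tails. Moreover, a graphical family of densities is Hüsler--Reiss as soon as its bivariate members are all exchangeable, or form a finite-dimensional manifold.

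\setlength{\leftskip}{0pt}
\setlength{\rightskip}{0cm}
\normalsize

\paragraph{Introduction} The joint tail of a non-negative regularly varying vector is described by a homogeneous measure $\Lambda,$ its exponent measure \cite{Resnick}. Hitz and Evans \cite{HE} proposed to build high-dimensional tails from low-dimensional ones attached to the cliques of a graph. In the form given to this program by Engelke and Hitz \cite{EH}, the elementary step takes two homogeneous densities $\lambda'$ and $\lambda''$ with the same marginal $\lambda_S$ on a set $S$ of nodes, and {\em glues\/} them into
\begin{align}\label{eq:glue}
\lambda(\g y)={\lambda'(\g y_{A\cup S})\,\lambda''(\g y_{S\cup B})\over \lambda_S(\g y_S)}.
\end{align}
This is the extremal version of the Markov combination \cite{DL,ML}. It is extended in \cite{EIS} to measures that have no density or that charge the faces of the orthant.

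Parametric inference on cliques calls for families that are consistent under marginalization. Several are considered in \cite{HE}, among them the limit of the Student distribution, the asymmetric logistic model and the Hüsler--Reiss model \cite{HR}. The last is also preserved by (\ref{eq:glue}). One can therefore assemble Hüsler--Reiss cliques, hide some nodes, and use the result as a clique of a larger model, without ever leaving the family. We call a family with these two closure properties {\em graphical}. Parametric methodology on general graphs has been developed around the Hüsler--Reiss model \cite{HES,EHLR}, which is restrictive: each pair of variables is exchangeable and has a single parameter. It is natural to look for a graphical family that is more flexible but still parsimonious.

We show that, under a mild condition, there is none. Assume that a graphical family has one bivariate member whose part on $(0,\infty)^2$ is non-zero and absolutely continuous. Theorem~\ref{thm:main} states that {\em either all its members are Hüsler--Reiss, or every exponent measure, in every dimension, is a weak limit of its members.} Here the term Hüsler--Reiss covers degenerate covariances and asymptotically independent blocks. If the limit has a density, the approximation holds in total variation. Nothing is assumed about the other members, which may be singular or charge any faces, and the family need not be parametric or topologically closed.

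The theorem is both an obstruction and an approximation result. A weakly closed property that is shared by all members of such a family either holds for every exponent measure or forces the family to be Hüsler--Reiss. On the other hand, a single bivariate logistic density is enough to approximate all tails by finitely many gluings and marginalizations. The number of hidden nodes and the size of the separators grow with the accuracy, and we obtain no rate.

The closest earlier result is due to Lalancette \cite{Lal}: in dimension at least three, a family of absolutely continuous multivariate Pareto distributions that forms a pairwise interaction exponential family is Hüsler--Reiss. That theorem starts from a prescribed form of the density, whereas ours starts from the two operations. A dichotomy of the same flavor is known in quantum optics, where Gaussian operations and one non-linear operation are universal \cite{LB}. There the operations form a group and one argues with commutators, which are not available here.

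Section~\ref{sec:glue} expresses gluing in terms of one-component regular variation. Section~\ref{sec:incr} shows that Gaussian increments can be extracted from an arbitrary density. The main tool is to glue a model to itself, which produces conditionally independent copies, as in the copy argument of Zhang and Yeung \cite{ZY}. In Section~\ref{sec:det} we study the functions that can be conditioned upon in this way, by comparing statistical experiments in the manner of Le Cam \cite{LeCam}. Section~\ref{sec:lin} shows that these functions contain a linear space, and that a single non-Gaussian increment forces this space to contain all odd functions of a Gaussian variable. One step uses a long sequence of slowly changing conditionings, an idea borrowed from the theory of repeated quantum measurements \cite{AV}. Section~\ref{sec:main} turns the functions back into exponent measures and proves the theorem.

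\section{Gluing of Homogeneous Measures}\label{sec:glue}
A {\em model\/} on a finite set $V$ of nodes is a Borel measure $\Lambda$ on $[0,\infty)^V\setminus\{\g 0\}$ such that $\Lambda(tA)=t^{-1}\Lambda(A)$ for $t>0$ and $\Lambda(y_i>1)=1$ for $i\in V.$ Its marginal $\Lambda_S$ is its image under $\g y\mapsto \g y_S,$ with the origin removed. We write $\Lambda^m\to\Lambda$ when the associated max-stable distributions converge weakly, or equivalently when the measures converge vaguely \cite{Resnick}. This convergence is metrizable and passes to marginals. Convergence {\em in total variation\/} refers to the restrictions to $\{\|\g y\|_\infty>1\},$ which are proportional to the multivariate Pareto distributions. Densities are taken w.r.t.\ the Lebesgue measure.

Fix a {\em root\/} $k\in V.$ On $\{y_k>1\},$ $\Lambda$ is a probability distribution under which, by homogeneity, $y_k$ is unit Pareto and independent of the {\em increments\/} $\g\xi=\log(\g y/y_k)\in[-\infty,\infty)^V$ \cite{HE}. We denote their law by $H_k$ and the expectation by $\E_k.$ Homogeneity also gives the change of root formula \cite{Segers}
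\begin{align}\label{eq:root}
\E_j\{f(\g\xi);\,\xi_k>-\infty\}=\E_k\{f(\g\xi-\xi_j\g 1)\,e^{\xi_j};\,\xi_j>-\infty\}.
\end{align}
In particular $\E_k e^{\xi_j}\leq 1.$ We call $\Lambda$ {\em interior\/} if it is carried by $(0,\infty)^V.$ By (\ref{eq:root}), this means that for one root $k,$ the increments are finite and $\E_ke^{\xi_j}=1$ for all $j.$ In this case $H_k$ determines $\Lambda.$

\begin{lemma}[One Root Suffices]\label{le:root}
Let $\Lambda$ be interior and $k\in V.$ Then $\Lambda^m\to\Lambda$ if and only if $H^m_k\w H_k.$ If $H_k^m\to H_k$ in total variation, then $\Lambda^m\to\Lambda$ in total variation.
\end{lemma}
\begin{proof}
The direct implication follows from the continuous mapping theorem, as $\Lambda(y_k=1)=0.$ Conversely, $\E^m_ke^{\xi_j}\leq 1=\E_ke^{\xi_j},$ so $e^{\xi_j}$ is uniformly integrable along the sequence. By (\ref{eq:root}), the restriction of $H^m_j$ to $\{\xi_k>-\infty\}$ converges, weakly or in total variation, to the probability distribution $H_j.$ Hence so does $H_j^m.$ The sets $\{y_j>1\}$ cover $\{\|\g y\|_\infty>1\}.$
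\end{proof}

If $\g\varphi$ is a real random vector with $\E e^{\varphi_i}<\infty,$ put $\tilde\varphi_i=\varphi_i-\log\E e^{\varphi_i},$ and let $\Lambda[\g\varphi]$ be the interior model with
\begin{align}\label{eq:spectral}
\E_kf(\g\xi)=\E\{f(\tilde{\g\varphi}-\tilde\varphi_k\g 1)\,e^{\tilde\varphi_k}\}.
\end{align}
An interior model equals $\Lambda[\g\xi]$ for $\g\xi\sim H_k.$ If $\tilde{\g\varphi}_m\w\tilde{\g\varphi},$ then $\Lambda[\g\varphi_m]\to\Lambda[\g\varphi]$ by uniform integrability. The angular measure of an arbitrary model provides a bounded vector $\g W\geq\g 0$ with unit means such that $\Lambda([\g 0,\g y]^c)=\E\max_iW_i/y_i.$ Then $\Lambda[\log(\g W+\delta\g 1)]\to\Lambda$ as $\delta\downarrow0.$ Thus {\em the models $\Lambda[\g\varphi]$ with $\g\varphi$ bounded are dense.}

Let $A,S,B$ be disjoint with $S\neq\emptyset,$ and let $\Lambda'$ and $\Lambda''$ be models on $A\cup S$ and $S\cup B$ with the same marginal $\Lambda_S.$ Their {\em gluing\/} is the model equal to
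$$\Lambda_S(d\g y_S)\,\Lambda'(d\g y_A\mid \g y_S)\,\Lambda''(d\g y_B\mid \g y_S)\quad\text{on }\{\g y_S\neq\g 0\},$$
and, on $\{\g y_S=\g 0\},$ to the sum of $\Lambda'$ extended by $\g y_B=\g 0$ and $\Lambda''$ extended by $\g y_A=\g 0.$ It makes $A$ and $B$ conditionally independent given $S$ in the sense of \cite{EIS}, and for densities it is (\ref{eq:glue}). Two facts are immediate from the definition.
\begin{enumerate}[(G1)]
\item If $k\in S,$ then under $H_k$ the vectors $\g\xi_A$ and $\g\xi_B$ are independent given $\g\xi_S.$
\item If $S=\{i\}$ and $k\in A\cup S,$ then under $H_k$ we have $\g\xi_B=\xi_i\g 1+\g\varepsilon,$ where $\g\varepsilon$ is independent of $\g\xi_{A\cup S}$ and has the law of the increments of $\Lambda''$ rooted at $i.$
\end{enumerate}
To {\em double\/} a model along $S$ is to glue it to a replica of itself in which the nodes outside $S$ are relabeled.

A set $\F$ of models is a {\em graphical family\/} if it is closed under relabeling, marginalization and gluing. Our proofs use only doubling and gluing along a single node. The regularity condition is the following.
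\begin{enumerate}[(A)]
\item Some bivariate member of $\F$ has a restriction to $(0,\infty)^2$ that is non-zero and absolutely continuous.
\end{enumerate}

An interior model is {\em Hüsler--Reiss\/} if $H_k$ is Gaussian, possibly degenerate. By (\ref{eq:root}) this does not depend on $k,$ and for densities it is the usual definition \cite{EH}. A general model is Hüsler--Reiss if $V$ splits into blocks such that a.e.\ $\g y$ is positive on one block and zero elsewhere, and the marginal on each block is Hüsler--Reiss. By (G1), applied block by block, these models form a graphical family. The bivariate ones are exchangeable.

\section{Increments of a Graphical Family}\label{sec:incr}
From now until Theorem~\ref{thm:main}, $\F$ is a graphical family satisfying (A). An {\em increment of $\F$\/} is a variable distributed as $\xi_1$ under $H_0,$ for a member on $\{0,1\}.$ We call it {\em smooth\/} if the restriction of its law to $\R$ is absolutely continuous. By (G2), a sum of independent increments of $\F$ is an increment of $\F.$ We use the convention $|-\infty|=\infty.$

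\begin{lemma}[Small and Gaussian Increments]\label{le:noise}
There are smooth increments $\eta_n$ of $\F$ that tend to $0$ in probability. For every $\sigma>0,$ the law $\mathcal N(-\sigma^2/2,\sigma^2)$ is a weak limit of increments of $\F.$
\end{lemma}
\begin{proof}
By (A), there is an increment $\varepsilon$ with law $f(x)dx+(1-p)\delta_{-\infty},$ where $p>0.$ Glue $n$ replicas of this model at the node $0$ to form a star, and double the star along its leaves. Let $0'$ be the new center, and let $\eta=\eta_n$ be its increment under $H_0.$ The leaves have i.i.d.\ increments $\g\varepsilon=(\varepsilon_1,\ldots,\varepsilon_n).$ Let $I$ index the finite ones. Given $\g\varepsilon,$ the variable $\eta$ has a density on $\R$ proportional to $e^{-t}\prod_{i\in I}f(\varepsilon_i-t),$ with an atom at $-\infty$ only if $|I|\leq1.$ Hence $\eta$ is smooth. Its conditional law commutes with translations, so $\eta$ is the error of an equivariant randomized estimator of location.

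We first bound its tails. Choose $r\in(1-p,1)$ such that $\varepsilon$ has a unique $r$-quantile $a,$ and let $T=\varepsilon_{(\lceil rn\rceil)}-a.$ By Hoeffding's inequality, $\pr(|T|>\delta)$ decays exponentially in $n$ for each $\delta>0.$ At least $k=n-\lceil rn\rceil+1$ leaves satisfy $\varepsilon_i\geq T+a.$ Therefore $k(k-1)e^{2(T+a)}\leq\sum_{i\neq j}e^{\varepsilon_i+\varepsilon_j},$ and $\E e^{2T}$ is bounded for large $n.$ If $T$ is finite and $k\geq2,$ then $\eta$ is finite. Changing the root to $0'$ and using the symmetry between $0$ and $0',$
$$\pr(|T|\leq\delta,\,|\eta-T|>\delta)=\E(e^\eta;\,|T-\eta|\leq\delta,\,|T|>\delta)\leq e^\delta\,\E(e^T;\,|T|>\delta).$$
By the Cauchy--Schwarz inequality, $\pr(|\eta_n|>2\delta)$ decays exponentially in $n.$

Next, let $\rho(h)=1-p+\int\{f(x)f(x-h)\}^{1/2}dx,$ which tends to $1$ as $h\to0.$ No estimate is at distance less than $h$ from both $0$ and $2h.$ Writing $P_h$ for the law of $\g\varepsilon+h\g 1,$ we obtain Le Cam's two-point bound
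$$2\,\pr(|\eta_n|\geq h)\geq\int\min(dP_0,dP_{2h})\geq\rho(2h)^{2n}/2.$$
Put $v_n=\E(\eta_n^2;|\eta_n|\leq1),$ which tends to $0.$ Taking $h$ small, the two bounds give $v_n^{1/n}\to1,$ and so $\pr(|\eta_n|>\delta)=o(v_n)$ for every $\delta>0.$ By (\ref{eq:root}) and symmetry, $\E(e^{\eta_n}-1;|\eta_n|\leq1)=0.$ A Taylor expansion now gives $\E(\eta_n;|\eta_n|\leq1)=-v_n/2+o(v_n).$ By the central limit theorem for triangular arrays, the sum of $\lfloor\sigma^2/v_n\rfloor$ independent replicates of $\eta_n$ converges to $\mathcal N(-\sigma^2/2,\sigma^2).$
\end{proof}

Conditional independence is not preserved by weak limits, so some care is needed in passing to the closure of $\F.$ We say that $\g X^{(1)},\g X^{(2)},\ldots$ are {\em copies of $\g X$ given $\g W$\/} if $\g X,\g X^{(1)},\g X^{(2)},\ldots$ are conditionally i.i.d.\ given $\g W.$ The law of this sequence is determined by the numbers
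$$M(\g X,\g W)=\E\prod_{l=0}^kf_l(\g X^{(l)})=\E\prod_{l=0}^k\E\{f_l(\g X)\mid\g W\},\qquad \g X^{(0)}=\g X,$$
for continuous $f_l$ with $|f_l|\leq1.$ Let $r_f$ be the signed measure $\E\{f(\g X);\g W\in\cdot\},$ and define $r'_f$ likewise for a second pair $(\g X',\g W').$

\begin{lemma}[Continuity of Copies]\label{le:cont}
\begin{enumerate}[(i)]
\item We have $|M(\g X,\g W)-M(\g X',\g W')|\leq C_k\sum_f\|r_f-r'_f\|_{TV},$ the sum being over $f\in\{1,f_0,\ldots,f_k\}.$ In particular, $M$ is Lipschitz in the joint law for the total variation distance.
\item Let $\g W_m=\g\psi(\g X)+\g\eta_m,$ where $\g\psi$ is measurable with values in $\R^r,$ and $\g\eta_m$ is independent of $\g X$ and tends to $\g 0$ in probability. Then $M(\g X,\g W_m)\to M\{\g X,\g\psi(\g X)\}.$
\end{enumerate}
\end{lemma}
\begin{proof}
(i): take densities w.r.t.\ a common dominating measure. The map $(a_0,\ldots,a_k,c)\mapsto a_0\cdots a_k/c^k$ is Lipschitz on the cone $\{\max_l|a_l|\leq c\}.$ (ii): it suffices that $\E\{f(\g X)\mid\g W_m\}\to\E\{f(\g X)\mid\g\psi(\g X)\}$ in $L_2.$ We may replace $f(\g X)$ by its conditional expectation $u\{\g\psi(\g X)\}$ given $\g\psi(\g X),$ and by approximation take $u$ continuous with compact support. Then $u(\g W_m)-u\{\g\psi(\g X)\}\to0$ in $L_2.$
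\end{proof}

Write $\g X\in\RR$ if $\g X$ is a real random vector with $\E e^{X_i}=1$ for all $i,$ and the interior model with root $0$ and increments $(0,\g X)$ is a limit of members of $\F.$

\begin{proposition}[Properties of the Limits]\label{pro:R}
\begin{enumerate}[(i)]
\item $\RR$ is closed under permutation and deletion of coordinates, and under weak limits that are real and satisfy $\E e^{X_i}=1.$
\item $\RR$ contains $\mathcal N(-\sigma^2/2,\sigma^2)$ for all $\sigma>0.$ If $\g X,\g\varepsilon\in\RR$ are independent, then $(\g X,X_i\g 1+\g\varepsilon)\in\RR.$
\item If $\g X\in\RR$ and $\g X'$ is a copy of $\g X$ given $\g X_S,$ then $(\g X,\g X')\in\RR.$
\item If some member of $\F$ is not Hüsler--Reiss, then $\RR$ contains a non-Gaussian vector.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) and (ii) follow from Lemmas~\ref{le:root} and~\ref{le:noise} and (G2).

(iii): let $\g X_m\w\g X$ be increments of members. Attach to each $i\in S$ a new leaf with a smooth increment $\eta_{(i)},$ and double along the root and the new leaves. By (G1) and (G2), this gives a member whose increments include $\g X_m$ and a copy of $\g X_m$ given $(\g X_m)_S+\g\eta.$ The law $\kappa_{\g x}$ of $\g x_S+\g\eta$ is continuous in total variation at every real $\g x,$ by continuity of translations in $L_1.$ Skorokhod's representation then shows that
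\begin{align}\label{eq:kappa}
\E\{f(\g X_m)\kappa_{\g X_m}\}\to\E\{f(\g X)\kappa_{\g X}\}\quad\text{in total variation}
\end{align}
for bounded continuous $f.$ By Lemma~\ref{le:cont}(i),
\begin{align}\label{eq:noisycopy}
(\g X,\g X')\in\RR\quad\text{whenever $\g X'$ is a copy of $\g X$ given }\g X_S+\g\eta.
\end{align}
Let $\g\eta\to\g 0$ by Lemma~\ref{le:noise}, and apply Lemma~\ref{le:cont}(ii).

(iv): suppose first that each bivariate marginal of this member is either interior or carried by the axes. Then any two of the sets $\{y_i>0\}$ are a.e.\ equal or disjoint, so the nodes split into blocks with interior marginals. One block has non-Gaussian increments, and these belong to $\RR.$

Otherwise $\F$ has an increment $\varepsilon$ with $p=\pr(\varepsilon>-\infty)\in(0,1).$ Adding an independent $\eta_n,$ we may take it smooth. Let $X\sim\mu=\mathcal N(-1/2,1)$ and let $X'$ be a copy of $X$ given $W=X+\varepsilon.$ By (\ref{eq:noisycopy}), $(X,X')\in\RR.$ Its law dominates $(1-p)\,\mu\times\mu,$ because of the event $\{W=-\infty\}.$ A Gaussian pair with marginals $\mu$ can do so only if it is independent. But then $\E\{f(X)\mid W\}$ has variance ${\rm Cov}\{f(X),f(X')\}=0$ for all bounded $f,$ so that $X+\varepsilon$ is independent of $X.$ This is impossible when $p>0.$
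\end{proof}

\section{Detectable Functions}\label{sec:det}
Fix $\g X\in\RR.$ A Markov kernel $K$ is {\em admissible\/} for $\g X$ if $(\g X,\g Y,\g X')\in\RR$ whenever $(\g X,\g Y)\in\RR$ and $\g X'$ is drawn from $K(\g X,\cdot)$ independently of $\g Y$ given $\g X.$ The vector $\g Y$ may be empty. The identity and the coordinate projections are admissible by Proposition~\ref{pro:R}. Compositions and conditionally independent products of admissible kernels are admissible.

Admissibility also passes to limits. Suppose that $(\g X,\g X'_m)\w(\g X,\g X'),$ where $\g X'$ is real with $\E e^{X'_i}=1.$ Since the first marginal is fixed, $\E u(\g X)f(\g X'_m)\to\E u(\g X)f(\g X')$ for bounded measurable $u$ and bounded continuous $f.$ Conditioning on $\g X$ gives $(\g X,\g Y,\g X'_m)\w(\g X,\g Y,\g X'),$ and Proposition~\ref{pro:R}(i) applies.

An {\em observation\/} of $\g X$ is a random vector $\g W$ defined jointly with $\g X.$ We call it {\em accessible\/} if, for every $k,$ the kernel leading from $\g X$ to $k$ copies of $\g X$ given $\g W$ is admissible. Thus we may condition on $\g W,$ although it need not be a vector of increments. By the previous paragraph, $\g W$ is accessible if $M(\g X,\g W_m)\to M(\g X,\g W)$ for all $f_0,\ldots,f_k$ and some sequence of accessible $\g W_m.$

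\begin{lemma}[Accessible Observations]\label{le:acc}
\begin{enumerate}[(i)]
\item The output of an admissible kernel is accessible.
\item For $j=1,\ldots,r,$ draw $\g X_j$ from $\g X$ by an admissible kernel, and then draw from $\g X_j$ an accessible observation $\g W_j$ of $\g X_j.$ If these $r$ experiments are independent given $\g X,$ then $\g W=(\g W_1,\ldots,\g W_r)$ is an accessible observation of $\g X.$
\end{enumerate}
\end{lemma}
\begin{proof}
(i): if $\g W$ is the output, then $(\g X,\g Y,\g W)\in\RR.$ Apply Proposition~\ref{pro:R}(iii) $k$ times, conditioning on $\g W$ and keeping only the copy of $\g X$ each time.

(ii): let $\g T_m$ collect $m$ copies of $\g X_j$ given $\g W_j,$ for every $j.$ It is the output of an admissible kernel, hence accessible. Let $\pi_j$ be the conditional law of $\g X_j$ given $\g W_j,$ and $\g\pi=(\pi_1,\ldots,\pi_r).$ Given $\pi_j,$ the observation $\g W_j$ is independent of $(\g X,\g X_j).$ As the experiments are independent given $\g X,$ it follows that $\g W$ is independent of $\g X$ given $\g\pi.$ The infinite collection $\g T_\infty$ determines $\g\pi$ by the law of large numbers, and is independent of $\g X$ given $\g\pi.$ By martingale convergence,
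$$\E\{f(\g X)\mid\g T_m\}\to\E\{f(\g X)\mid\g\pi\}=\E\{f(\g X)\mid\g W\},$$
so $M(\g X,\g T_m)\to M(\g X,\g W).$
\end{proof}

We call a real function $\varphi=\varphi(\g X)$ {\em detectable\/} if $\varphi+sN$ is accessible for all $s>0,$ where $N$ is an independent standard normal variable. Norms and inner products are those of $L_2(\g X),$ and $\gamma$ denotes a standard normal density.

\begin{proposition}[Calculus of Detectable Functions]\label{pro:det}
\begin{enumerate}[(i)]
\item The coordinates of $\g X$ are detectable. The detectable functions are closed under $\varphi\mapsto a\varphi+b$ and under convergence in probability.
\item If $\varphi_1,\ldots,\varphi_r$ are detectable, then $(\varphi_1,\ldots,\varphi_r)$ is accessible.
\item If $\varphi\in L_2$ is detectable and $\g W$ is accessible, then $\E\{\E(\varphi\mid\g W)\mid\g X\}$ is detectable.
\item If $\varphi,\psi\in L_2$ are centered and detectable, and $\langle\varphi,\psi\rangle>0,$ then $\varphi+\psi$ is detectable.
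\end{enumerate}
\end{proposition}
\begin{proof}
(i): for the coordinates, use Proposition~\ref{pro:R}(ii) and Lemma~\ref{le:acc}(i). Affine maps with $a\neq0$ only change $s.$ If $\varphi_m\to\varphi$ in probability, then $(\g X,\varphi_m+sN)\to(\g X,\varphi+sN)$ in total variation, and Lemma~\ref{le:cont}(i) applies. This also covers $a=0.$

(ii): the noisy observations are jointly accessible by Lemma~\ref{le:acc}(ii). Let $s\to0$ and use Lemma~\ref{le:cont}(ii).

(iii): let $K$ be the kernel leading to one copy of $\g X$ given $\g W,$ so that the function in question is $K\varphi.$ Draw $\g X_1,\ldots,\g X_m$ independently from $K(\g X,\cdot),$ and put $\tau=s\sqrt m.$ By Lemma~\ref{le:acc}(ii), the observation $\{\varphi(\g X_j)+\tau N_j\}_{j\leq m}$ is accessible. We compare it with $\{K\varphi(\g X)+\tau N_j\}_{j\leq m}.$ The latter has its average as a sufficient statistic, so it has the same numbers $M$ as $K\varphi+sN.$ By Lemma~\ref{le:cont}(i), it suffices to show that, given $\g X=\g x,$ the total variation distance between the two tends to $0$ for a.e.\ $\g x.$

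Given $\g X=\g x,$ the variable $\zeta=\varphi(\g X_1)-K\varphi(\g x)$ is centered with finite variance. Replacing it by $\zeta'=\zeta1_{|\zeta|\leq\tau}$ in all $m$ observations costs at most $m\,\pr(|\zeta|>\tau)\to0.$ If $\zeta''$ is an independent replicate of $\zeta',$ the $\chi^2$-divergence of $\zeta'+\tau N$ from $\tau N$ is
$$\E\exp(\zeta'\zeta''/\tau^2)-1\leq(\E\zeta')^2/\tau^2+(\E\zeta'^2)^2/\tau^4=o(1/m).$$
Hence the divergence between the $m$-fold products tends to $0.$

(iv): let $\g U=(\varphi/\|\varphi\|,\,\psi/\langle\varphi,\psi\rangle^{1/2}),$ so that $\g U\cdot\E(\varphi\g U)=\varphi+\psi.$ For $t>0,$ the observation $\g W=t\g U+\g N$ is accessible, where $\g N$ is standard normal in $\R^2.$ We have $\E(\varphi\mid\g W=\g w)=r_t(\g w)/p_t(\g w),$ where
$$r_t(\g w)=\E[\varphi\{\gamma(\g w-t\g U)-\gamma(\g w)\}],\qquad p_t(\g w)=\E\gamma(\g w-t\g U).$$
By (iii), the function $\varphi_t=\int(r_t/p_t)(\g w)\,\gamma(\g w-t\g U)\,d\g w$ is detectable. We show that $t^{-2}(\varphi_t-c_t)\to\varphi+\psi$ in probability, where $c_t=\int_{|\g w|\leq1/t}(r_t/p_t)\gamma\,d\g w.$

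In the space $L_1\{(1+|\g w|)d\g w\},$ the norm of $\gamma(\cdot-\g v)-\gamma$ is at most $C|\g v|.$ Since $\E|\varphi\g U|<\infty,$ dominated convergence gives $r_t/t\to\gamma(\g w)\,\g w\cdot\E(\varphi\g U)$ in that space. Jensen's inequality gives $p_t\geq\gamma\exp(-t^2\E|\g U|^2/2).$ So for fixed $\g u,$ the ratio $\{\gamma(\g w-t\g u)-\gamma(\g w)\}/\{tp_t(\g w)\}$ is bounded by $C_{\g u}(1+|\g w|)$ on $\{|\g w|\leq1/t\},$ and it tends to $\g u\cdot\g w.$ Consequently,
$$t^{-2}\int_{|\g w|\leq1/t}{r_t(\g w)\over p_t(\g w)}\{\gamma(\g w-t\g u)-\gamma(\g w)\}\,d\g w\to\g u\cdot\E(\varphi\g U).$$
Let $R_t$ be the contribution of $\{|\g w|>1/t\}$ to $\varphi_t.$ For every $b>0,$ the Cauchy--Schwarz inequality gives
$$\E(|R_t|;\,|\g U|\leq b)\leq\|\varphi\|\,\pr(|\g N|>1/t-tb)^{1/2}=o(t^2).$$
This proves the convergence, and (i) concludes.
\end{proof}

\section{Linear Spaces of Detectable Functions}\label{sec:lin}
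Fix $\sigma>0$ and $n\geq3.$ Let $\g Z$ be standard normal in $\R^n,$ and let $\g\varepsilon\in\RR$ be independent of $\g Z.$ By Proposition~\ref{pro:R}(ii),
$$\g X=(S_1,\ldots,S_n,\,S_1\g 1+\g\varepsilon)\in\RR,\qquad S_k=\sigma(Z_1+\cdots+Z_k)-k\sigma^2/2.$$
Both $\g Z$ and $\g\varepsilon$ are functions of $\g X.$ Let $\D$ be the set of centered detectable functions in $L_2(\g X).$ By Proposition~\ref{pro:det}, it is closed, and it is stable under multiplication by scalars, under addition of two elements at an acute angle, and under conditional expectation given finitely many detectable functions.

\begin{lemma}[Linear Functions]\label{le:linear}
Every linear function of $\g Z$ belongs to $\D.$
\end{lemma}
\begin{proof}
Let $D=\{\g a\in\R^n:\g a\cdot\g Z\in\D\}.$ The $S_k$ have positive covariances, so their centered positive combinations are in $\D.$ Hence $D$ has an interior point $\g e,$ with $|\g e|=1.$ Moreover, $D$ is stable under orthogonal projection onto a plane spanned by two of its elements, as this is a conditional expectation.

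Let $r>0$ be the supremum of the radii such that $\g e+\g v\in D$ for all $\g v\perp\g e$ within that radius. Take $s<r$ and orthonormal $\g u,\g v\perp\g e.$ The plane containing $\g e+s\g u$ and $\g v$ is spanned by $\g e+s\g u$ and $\g e+s\g u+\delta\g v,$ which lie in $D$ for small $\delta.$ The projection of $\g e+s\g v$ onto this plane is proportional to
$$\g e+s\g u+s(1+s^2)\g v.$$
Its component orthogonal to $\g e$ has a length that is continuous in $s,$ vanishes at $0,$ and is at least $\sqrt2s.$ Its direction can be chosen freely through $\g u$ and $\g v.$ Thus $r\geq\sqrt2r,$ so $r=\infty.$ Scaling and closure give $D=\R^n.$
\end{proof}

By Zorn's lemma, there is a maximal linear subspace $L\subseteq\D$ containing the linear functions of $\g Z.$ It is closed, because $\D$ is.

\begin{lemma}[Absorption]\label{le:absorb}
An element of $\D$ that is not orthogonal to $L$ belongs to $L.$ Consequently, $\E(\psi\mid\varphi)\in L$ whenever $\psi\in L$ and $\varphi$ is detectable.
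\end{lemma}
\begin{proof}
Suppose that $\chi+\ell_0\in\D,$ with $\chi\perp L,$ $\ell_0\in L,$ and both non-zero. The set $C=\{\ell\in L:\chi+\ell\in\D\}$ is closed. If $0\neq\ell\in C$ and $\ell'\in L$ with $\langle\ell,\ell'\rangle>0,$ then $\ell+\ell'\in C$ by Proposition~\ref{pro:det}(iv). By closure this also holds when $\ell'\perp\ell.$

Adding orthogonal vectors $k$ times, we can turn $\ell$ through an angle $\theta$ in any plane containing it, while multiplying its norm by $\cos(\theta/k)^{-k}.$ This factor tends to $1.$ So with any non-zero element, $C$ contains the whole sphere of $L$ through it. If $\ell\perp\ell'$ lie on that sphere, then $\langle\chi+\ell,\chi+\ell'\rangle=\|\chi\|^2>0,$ and hence $(\ell+\ell')/2\in C.$ Thus the radius can be divided by $\sqrt2,$ and it can also be increased at will. It follows that $C=L.$ Then $L+\R\chi\subseteq\D,$ contradicting maximality.

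For the second claim, $\E(\psi\mid\varphi)$ lies in $\D,$ and its inner product with $\psi$ is its squared norm.
\end{proof}

So far we can condition on elements of $L.$ The next lemma produces new coordinates from them. Let $\Phi$ be the standard normal distribution function.

\begin{lemma}[Transport]\label{le:transport}
Let $U=Z_i,$ and let $\psi\in L$ be independent of $U.$ Let $F$ be the distribution function of $U+\psi,$ and put $U^*=\Phi^{-1}\{F(U+\psi)\}.$
\begin{enumerate}[(i)]
\item The function $F^{-1}\{\Phi(U)\}$ belongs to $L.$
\item If $i=1,$ the deterministic kernel $\g X\mapsto\sigma U^*-\sigma^2/2$ is admissible.
\end{enumerate}
\end{lemma}
\begin{proof}
For $t\in[0,1],$ let $V_t=U+t\psi\in L$ have distribution function $F_t$ and density $p_t.$ Let $\E'$ integrate over an independent replicate $\psi'$ of $\psi.$ The function $q_t=F_t(V_t)=\E'\Phi\{U+t(\psi-\psi')\}$ satisfies
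$$\partial_tq_t=p_t(V_t)\{\psi-\E(\psi\mid V_t)\},\qquad|\partial_t^2q_t|\leq C(\psi^2+\|\psi\|^2).$$
In particular, $\E(\partial_tq_t\mid V_t)=0$ and $\|\partial_tq_t\|\leq\|\psi\|.$

Put $\g X_{m+1}=\g X.$ For $k=m,\ldots,1,$ let $\g X_k$ be a copy of $\g X_{k+1}$ given $V_{k/m}(\g X_{k+1}),$ drawn independently of the earlier steps given that value. All $\g X_k$ have the law of $\g X,$ and the kernel from $\g X$ to $\g X_1$ is admissible. Since $q_{k/m}(\g X_k)=q_{k/m}(\g X_{k+1}),$
$$q_1(\g X)-q_0(\g X_1)=\sum_{k=1}^m(q_{k/m}-q_{(k-1)/m})(\g X_k)={1\over m}\sum_{k=1}^m(\partial_tq_t)|_{t=k/m}(\g X_k)+R_m,$$
with $\E|R_m|=O(1/m).$ The terms of the last sum are martingale differences in the order of construction, so their average is $O(m^{-1/2})$ in $L_2.$ Hence $U(\g X_1)\to U^*(\g X)$ in probability. As $U^*$ is standard normal and $S_1=\sigma Z_1-\sigma^2/2$ is a coordinate, (ii) follows by passing to the limit.

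For (i), let $u=F^{-1}\circ\Phi,$ so that $V_1=u(U^*).$ Both $U(\g X_1)$ and $U^*$ are standard normal, so $u\{U(\g X_1)\}-V_1(\g X)\to0$ in $L_2.$ The function $\g x\mapsto\E\{V_1(\g X)\mid\g X_1=\g x\}$ therefore tends to $u(U)$ in $L_2.$ It is obtained from $V_1$ by successive conditional expectations given $V_1,V_{1-1/m},\ldots,V_{1/m},$ so it lies in $L$ by Lemma~\ref{le:absorb}.
\end{proof}

We now bring in a non-Gaussian increment. It need not be square integrable, which accounts for most of the next proof.

\begin{lemma}[A Non-Linear Function]\label{le:nonlinear}
If $\g\varepsilon$ is not Gaussian, then $L$ contains a non-affine function of $Z_2.$
\end{lemma}
\begin{proof}
It suffices to find a non-Gaussian $\psi\in L$ that is a function of $(Z_1,\g\varepsilon).$ Indeed, characteristic functions show that $Z_2+\psi$ is then non-Gaussian, so the function in Lemma~\ref{le:transport}(i) is not affine. Suppose, to the contrary, that all such elements of $L$ are Gaussian.

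The function $V=Z_1+\varepsilon_i/\sigma$ is detectable, and has a positive smooth bounded density $p.$ By Lemma~\ref{le:absorb}, $L$ contains $\E(Z_1\mid V)=u(V),$ where $u=-p'/p.$ Thus $Z_1$ and $u(V)$ are jointly Gaussian. Their covariance $c$ equals the variance of $u(V),$ and $0<c\leq1$ because $p$ is not constant. Conditioning on $Z_1$ shows that $u(y+\varepsilon_i/\sigma)-cy\sim\mathcal N(0,c-c^2)$ for a.e.\ $y.$ Substituting $y=z+Z_1,$ we get $\E\{u(z+V)-cz\}^2=c$ for every $z\in\R.$ Hence
$$|\log p(z)-\log p(z+1)-cz|=\left|\int_0^1\{u(z+v)-cz\}\,dv\right|\leq\Big(\min_{[0,1]}p\Big)^{-1/2}.$$
It follows that $p$ decays at least exponentially in both directions, so $V\in L_2.$ Now $V-\E V\in\D$ is not orthogonal to $Z_1,$ and therefore lies in $L.$ This holds for each $i.$ So $L$ contains all centered linear combinations of the $\varepsilon_i,$ which must be Gaussian, a contradiction.
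\end{proof}

\begin{proposition}[Odd Functions]\label{pro:odd}
If $\g\varepsilon$ is not Gaussian, then $L$ contains every odd square integrable function of $Z_2.$
\end{proposition}
\begin{proof}
Let $h_k$ be the monic Hermite polynomials. We use the standard identities \cite{Janson}
\begin{gather*}
\E\{h_k(\g a\cdot\g Z)\mid\g b\cdot\g Z\}=(\g a\cdot\g b)^kh_k(\g b\cdot\g Z),\qquad
\E\{h_k(Z_1)Z_2\mid\g b\cdot\g Z\}=b_1^kb_2\,h_{k+1}(\g b\cdot\g Z),\\
h_k'=kh_{k-1},\qquad h_k^2=\sum_{r=0}^kr!\binom kr^2h_{2k-2r},
\end{gather*}
for unit vectors $\g a,\g b.$ Let $J$ be the set of $k\geq1$ such that $h_k(\g b\cdot\g Z)\in L$ for all unit $\g b.$

We claim that if $\sum_kc_kh_k(\g a\cdot\g Z)\in L$ and $c_j\neq0,$ then $j\in J.$ Conditioning on $\g b\cdot\g Z$ and then on $\g a\cdot\g Z$ shows that $\sum_k\tau^kc_kh_k(\g a\cdot\g Z)\in L$ for all $\tau\in[0,1].$ The inner product of this sum with any element of $L^\perp$ is a power series that vanishes identically. Hence $h_j(\g a\cdot\g Z)\in L.$ One more conditioning gives $h_j(\g b\cdot\g Z)\in L$ when $\g a\cdot\g b\neq0,$ and continuity gives it for all $\g b.$

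By Lemma~\ref{le:nonlinear}, $J$ therefore contains some $j\geq2.$ Differentiating $h_j(Z_1\cos\theta+Z_2\sin\theta)$ at $\theta=0$ shows that $\psi=h_{j-1}(Z_1)Z_2\in L.$ Put $\varphi_t=Z_1+t\psi$ and $G=jh_{j-1}(Z_1)^2Z_2.$ Since $h_j(\varphi_t)=h_j(Z_1)+tG+O(t^2)$ in $L_2,$
\begin{align}\label{eq:derivative}
t^{-1}\left[\E\{h_j(Z_1)\mid\varphi_t\}-h_j(Z_1)\right]=G-\E(G\mid\varphi_t)+O(t).
\end{align}
The left side lies in $L.$ We check that $\E(G\mid\varphi_t)\to0$ in $L_2.$ For fixed $z_2,$ the map $z\mapsto z+tz_2h_{j-1}(z)$ tends to the identity in $C^1$ on compact sets. So $(\varphi_t,Z_2)\to(Z_1,Z_2)$ in total variation, by a change of variable and Scheffé's lemma. For bounded continuous $f,$ Lemma~\ref{le:cont}(i) with $k=1$ gives
$$\|\E\{f(Z_1,Z_2)\mid\varphi_t\}\|=\|\E\{f(\varphi_t,Z_2)\mid\varphi_t\}\|+o(1)\to\|\E\{f(Z_1,Z_2)\mid Z_1\}\|.$$
The convergence of the first term to the last extends to all $f\in L_2$ by approximation, and $\E(G\mid Z_1)=0.$

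Thus $G\in L$ by (\ref{eq:derivative}). Its conditional expectation given $(Z_1+Z_2)/\sqrt2$ is a combination of $h_1,h_3,\ldots,h_{2j-1}$ with positive coefficients. Hence $1,3,\ldots,2j-1\in J.$ Since $2j-1>j,$ iteration shows that $J$ contains all odd integers. The corresponding polynomials span the odd functions.
\end{proof}

\section{Graphical Families of Tails}\label{sec:main}
It remains to convert elements of $L$ into models. We write $L_\sigma$ to show the dependence on $\sigma.$

\begin{lemma}[Realization]\label{le:real}
Let $\varphi_1,\ldots,\varphi_d$ be functions of $(Z_2,\ldots,Z_n)$ that belong to $L_\sigma$ for every $\sigma>0$ and satisfy $\E e^{2|\varphi_j|}<\infty.$ Then $\Lambda[\g\varphi]$ is a limit of members of $\F.$
\end{lemma}
\begin{proof}
Apply Lemma~\ref{le:transport}(ii) with $U=Z_1$ and $\psi=\varphi_j/\sigma,$ and call the resulting variables $U_j^*.$ Then $(\sigma U_j^*-\sigma^2/2)_{j\leq d}\in\RR.$ Removing the root, we see that $\Lambda[\sigma\g U^*]$ is a limit of members.

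Write $\sigma U_j^*=\sigma U+D_j.$ In (\ref{eq:spectral}), the common term $\sigma U-\sigma^2/2$ cancels in the argument of $f,$ and its exponential shifts the mean of $U$ to $\sigma.$ Thus $\Lambda[\sigma\g U^*]=\Lambda[\g D],$ where $\g D$ is now evaluated at $U=\sigma+N,$ with $N$ standard normal and independent of $\g\varphi.$ Under this law $\E e^{D_j}=1.$ With $\bar\Phi=1-\Phi,$ the definition of $U_j^*$ reads
\begin{align}\label{eq:D}
\bar\Phi(U+D_j/\sigma)=\E'\,\bar\Phi\{U+(\varphi_j-\varphi_j')/\sigma\},
\end{align}
where $\E'$ integrates over an independent replicate $\varphi'_j.$

For fixed $N,$ the ratio $\bar\Phi(U+a/\sigma)/\bar\Phi(U)$ tends to $e^{-a}$ as $\sigma\to\infty.$ For large $\sigma$ it is at most $e^{2|a|}$ for all $a,$ because the normal hazard rate is increasing and is at most $y+1$ at $y\geq0.$ By dominated convergence, the right side of (\ref{eq:D}) divided by $\bar\Phi(U)$ tends to $e^{-\varphi_j}\E e^{\varphi_j}=e^{-\tilde\varphi_j}.$ The ratio is monotone in $a,$ so $D_j\to\tilde\varphi_j$ almost surely. Hence $\Lambda[\g D]\to\Lambda[\g\varphi].$
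\end{proof}

\begin{theorem}[Hüsler--Reiss or Dense]\label{thm:main}
Let $\F$ be a graphical family satisfying {\rm (A)}. Exactly one of the following holds.
\begin{enumerate}[(i)]
\item All members of $\F$ are Hüsler--Reiss, and every interior Hüsler--Reiss model is a limit of members.
\item Every model, on every finite set of nodes, is a limit of members.
\end{enumerate}
In both cases, a model that has a density and is a limit of members is also a limit of members in total variation.
\end{theorem}
\begin{proof}
The cases exclude each other, since a limit of exchangeable bivariate models is exchangeable.

An interior Hüsler--Reiss model on $d$ nodes has the form $\Lambda[\g\varphi],$ where $\g\varphi$ is a linear function of $(Z_2,\ldots,Z_n)$ and $n=\max(3,d+1).$ Taking any $\g\varepsilon\in\RR$ in Section~\ref{sec:lin}, Lemma~\ref{le:real} shows that it is a limit of members. So (i) holds if all members are Hüsler--Reiss.

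Otherwise, Proposition~\ref{pro:R}(iv) lets us take $\g\varepsilon$ non-Gaussian. Any bounded random vector can be realized as a Borel function $\g\zeta=\g\zeta(|Z_2|).$ For $b>0,$ the components of
$$\g\varphi^b={\rm sign}(Z_2)\,(\g\zeta+b\g 1)$$
are bounded odd functions of $Z_2.$ By Proposition~\ref{pro:odd} and Lemma~\ref{le:real}, $\Lambda[\g\varphi^b]$ is a limit of members. As $b\to\infty,$ the normalized components $\tilde\varphi^b_j$ converge uniformly to $\tilde\zeta_j+\log2$ on $\{Z_2>0\},$ and to $-\infty$ on $\{Z_2<0\}.$ The sign of $Z_2$ is independent of $\g\zeta,$ so (\ref{eq:spectral}) gives $\Lambda[\g\varphi^b]\to\Lambda[\g\zeta].$ The models $\Lambda[\g\zeta]$ are dense, and (ii) follows.

Finally, let $\Lambda$ have a density and be a limit of members. Its increments $\g X$ at the nodes other than the root have a density, and are the weak limit of increments $\g X_m$ of members. Attach to each of these nodes a leaf with increment distributed as $\eta_n,$ and delete the node. This gives members with increments $\g X_m+\g\eta_n.$ By (\ref{eq:kappa}), their laws converge in total variation to that of $\g X+\g\eta_n$ as $m\to\infty.$ The latter converges in total variation to the law of $\g X$ as $n\to\infty,$ by continuity of translations in $L_1.$ A diagonal sequence and Lemma~\ref{le:root} end the proof.
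\end{proof}

The first consequence is a characterization of the Hüsler--Reiss family, in all dimensions, by conditions on pairs only.

\begin{corollary}[Characterization]\label{cor:char}
Let $\F$ be a graphical family of models with densities. Each of the following conditions implies that all members of $\F$ are Hüsler--Reiss.
\begin{enumerate}[(i)]
\item Some bivariate model is not a limit of members.
\item All bivariate members are exchangeable.
\item The bivariate members form a locally compact set in total variation, for instance a finite-dimensional manifold.
\end{enumerate}
\end{corollary}
\begin{proof}
Unless all members are univariate, (A) holds. Then (i) rules out the second case of Theorem~\ref{thm:main}, and (ii) implies (i). For (iii), identify a bivariate density with the density $f$ of its increment. In the second case of the theorem, the members are dense in $\mathcal P=\{f\geq0:\int f=\int e^xf=1\}\subset L_1.$ A dense locally compact subset of a metric space is open, so some point $f\in\mathcal P$ would have a compact neighborhood. But let $f_k\in\mathcal P$ be uniform on an interval of length $2^{-k}.$ For small $\delta,$ the densities $(1-\delta)f+\delta f_k$ lie in that neighborhood, and their mutual $L_1$ distances are at least $\delta.$
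\end{proof}

The second consequence is that one building block is enough.

\begin{corollary}[Universality]\label{cor:univ}
Let $\Lambda$ be a model that is not Hüsler--Reiss and has a bivariate marginal as in {\rm (A)}. The models obtained from $\Lambda$ by finitely many relabelings, gluings and marginalizations approximate every model weakly, and every model with a density in total variation.
\end{corollary}
\begin{proof}
These models form a graphical family, to which Theorem~\ref{thm:main} applies.
\end{proof}

\begin{example}[Logistic and Student Limits]
The increment of the bivariate logistic model with parameter $\theta\in(0,1)$ has a density proportional to $e^{-x/\theta}(1+e^{-x/\theta})^{\theta-2},$ which is not Gaussian. The tail of the positive part of a non-degenerate bivariate Student vector has a density on the open quadrant and also charges the axes, so it is not Hüsler--Reiss either. Corollary~\ref{cor:univ} applies to both. Any graphical family containing one of them is dense.
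\end{example}

The last two examples show the role of the hypotheses.

\begin{example}[Separators of Size One]
Glue bivariate models along the edges of a tree, each having an increment with a log-concave density, and consider all marginals of such models. This family is closed under marginalization and under gluing along one node. Reversing an edge replaces a density $f(x)$ by $e^{-x}f(-x),$ and following a path convolves densities. So every bivariate member has a log-concave increment, and the family is not dense. Yet it contains the logistic model. The dichotomy therefore fails if only one-node separators are allowed.
\end{example}

\begin{example}[Lattice Increments]
The models whose increments all lie in $\mathbb Z\cup\{-\infty\}$ form a graphical family. It is not dense, and it has members that are not Hüsler--Reiss. Thus (A) cannot simply be dropped.
\end{example}

A parsimonious alternative to the Hüsler--Reiss densities must therefore give up closure under marginalization or restrict the separators along which it is glued. Our proof conditions on many weak observations at once, and so uses separators of unbounded size. We do not know whether some fixed size already forces the bivariate members to be Hüsler--Reiss or dense. It would also be useful to bound the number of hidden nodes needed in Corollary~\ref{cor:univ}, and to classify the graphical families that fail (A).

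\end{document}
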